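# A Short Proof of the Loop-Completion Theorem for Finitary Programs with Monotone and Convex Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Liu and Truszczyński that the stable models of a monotone-constraint program with finitely many atoms are the models of its completion and loop formulas. The proof starts from the definition of a stable model and uses no auxiliary results. It needs only the candidate model, not the program, to be finite. We also repair a slip in the published definition of a loop formula, without which the theorem fails. The same argument yields the version for convex constraints, Fages Lemma, and the characterizations of strong equivalence and, for programs with finitely many atoms, uniform equivalence.

## 1. Introduction

We revisit the theory of programs with *monotone* and *convex* constraints developed by Liu and Truszczyński (2006). Its central result, on which their solver *pbmodels* rests, is the *loop-completion theorem* (their Theorem 6). It states that the stable models of a monotone-constraint program with finitely many atoms are exactly the models of its completion that satisfy all its loop formulas. For normal programs this is the theorem of Lin and Zhao (2004).

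When constraints occur in the heads of rules, a stable model need not be a minimal model of the reduct. It is defined instead as the result of a nondeterministic computation. The original proof therefore begins by building a substitute for the least model. It shows that a *canonical* computation dominates all others within a given model and ends in a fixpoint. It then relates stable models to supported models, and supported models to the completion. Finally, it examines the strongly connected components of the part of a model that the canonical computation misses.

We show that this preparation can be dropped. An arbitrary computation verifies the loop formula of a set at the step when it first enters that set. Conversely, an induction on the size of a set shows that loop formulas let a computation advance from *every* proper subset of a finite model, so there is no need to study where a computation stops. The complete proof takes three paragraphs. Its individual steps have precedents, which we identify in Section 7. Our contribution is to arrange them so that nothing else is needed.

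We prove the theorem for finite models of arbitrary monotone-constraint programs, which includes the original setting. One definition, the restriction of a constraint to a loop, must be read as the original proof uses it and not as it is printed. We explain this in Section 3. In Sections 4–6 we derive the other principal theoretical results of Liu and Truszczyński. The main proof does not depend on those sections.

## 2. Preliminaries

The definitions in this section follow Marek and Truszczyński (2004) and Liu and Truszczyński (2006).

**Constraints.** A *constraint* is a pair $A=(Z,C)$, where $Z=\mathit{Dom}(A)$ is a set of atoms and $C\subseteq\mathcal P(Z)$. The atoms in $Z$ *occur* in $A$. For a set $M$ of atoms, $M\models A$ means that $M\cap Z\in C$. Thus two sets that agree on $Z$ either both satisfy $A$ or both violate it. The constraint $A$ is *monotone* if every superset of a set satisfying $A$ satisfies $A$. An atom $a$ stands for the constraint $(\{a\},\{\{a\}\})$.

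**Programs.** A *monotone-constraint program* $P$ is a set of rules

$$r=\quad A\leftarrow A_1,\dots,A_k,\mathbf{not}(A_{k+1}),\dots,\mathbf{not}(A_m)$$

in which all constraints are monotone. We write $\mathit{hd}(r)$ for $A$, $\mathit{hset}(r)$ for its *headset* $\mathit{Dom}(A)$, and $\mathit{bd}(r)$ for the formula $A_1\wedge\dots\wedge A_k\wedge\neg A_{k+1}\wedge\dots\wedge\neg A_m$. The constraints $A_1,\dots,A_k$ form the *positive body* of $r$.

We denote by $\mathit{hset}(P)$ the union of the headsets of the rules in $P$, and by $\mathit{At}(P)$ the set of atoms occurring in $P$. The program is *finitary* if $\mathit{At}(P)$ is finite. We put $P(X)=\{r\in P: X\models \mathit{bd}(r)\}$. A set $M$ is a *model* of $P$ if it satisfies the head of every rule in $P(M)$.

**Stable models.** The *reduct* $P^M$ consists of the rules $A\leftarrow A_1,\dots,A_k$ obtained from those rules $r\in P$ for which $M$ satisfies none of $A_{k+1},\dots,A_m$. The rules in $P^M(M)$ have the same heads as the rules in $P(M)$. When $P$ and $M$ are fixed, we abbreviate

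$$H(X)=\mathit{hset}(P^M(X)).$$

Since the constraints are monotone, $P^M(X)$ and $H(X)$ grow with $X$.

A *$P^M$-computation* is a sequence $\langle X_\alpha\rangle$, indexed by the ordinals, that starts with $X_0=\emptyset$, takes unions at limit ordinals, and satisfies, for every $\alpha$,

$$X_\alpha\subseteq X_{\alpha+1}\subseteq H(X_\alpha)\qquad\text{and}\qquad X_{\alpha+1}\models \mathit{hd}(r)\ \text{ for all } r\in P^M(X_\alpha).\tag{1}$$

An increasing sequence of sets of atoms indexed by all ordinals is eventually constant. The final value of a computation, which is also its union, is its *result*. A set $M$ is a *stable model* of $P$ if it is the result of some $P^M$-computation.

## 3. Loop Formulas and the Loop-Completion Theorem

Let $P$ be a monotone-constraint program. Its *completion* $\mathit{Comp}(P)$, modeled on that of Clark (1978), consists of the formulas

$$\mathit{bd}(r)\rightarrow \mathit{hd}(r)\qquad\text{and}\qquad x\rightarrow\bigvee\{\mathit{bd}(r): r\in P,\ x\in \mathit{hset}(r)\},$$

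one of the first kind for each $r\in P$ and one of the second kind for each $x\in \mathit{At}(P)$. Disjunctions may be infinite.

The *positive dependency graph* of $P$ has vertex set $\mathit{At}(P)$. It has an edge from $u$ to $v$ if some rule has $u$ in its headset and $v$ occurring in its positive body. A *loop* is a nonempty set $L$ of vertices in which every atom reaches every atom by a path inside $L$. Paths may have length zero, so singletons are loops.

The *restriction* of a constraint $A=(Z,C)$ to a set $L$ of atoms is

$$A_{|L}=(Z\setminus L,\ \{Y\in C: Y\cap L=\emptyset\}).$$

Thus $M\models A_{|L}$ if and only if $M\setminus L\models A$. For a rule $r$ as above, let

$$\beta_L(r)={A_1}_{|L}\wedge\dots\wedge {A_k}_{|L}\wedge\neg A_{k+1}\wedge\dots\wedge\neg A_m.$$

The *loop formula* of $L$ is

$$\mathit{LP}(L)=\ \bigvee L\rightarrow\bigvee\{\beta_L(r): r\in P,\ L\cap \mathit{hset}(r)\neq\emptyset\}.$$

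The *loop completion* $\mathit{LComp}(P)$ consists of $\mathit{Comp}(P)$ and the loop formulas of all loops.

A set $M$ disjoint from $L$ satisfies $\mathit{LP}(L)$ trivially. If $M$ meets $L$, the definitions say that

$$M\models \mathit{LP}(L)\quad\text{if and only if}\quad L\text{ meets }H(M\setminus L).\tag{2}$$

**Remark.** Liu and Truszczyński print the domain of $A_{|L}$ as $Z$ and not $Z\setminus L$. The printed constraint need not be monotone, although their proof uses its monotonicity. Taken literally, it makes the theorem false. Let $P$ consist of the rules $b\leftarrow$ and $a\leftarrow 1\{a,b\}$, where $1\{a,b\}$ requires at least one of $a,b$ to be true. The computation $\emptyset,\{b\},\{a,b\},\dots$ shows that $\{a,b\}$ is stable. Yet this set violates the literal loop formula of $\{a\}$, which is $a\rightarrow(\{a,b\},\{\{b\}\})$.

For monotone $A$, our restriction is equivalent to the upward closure of the printed one. In particular, the printed loop formulas imply ours, so the valid half of the literal statement also follows from Theorem 1. $\Box$

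**Theorem 1.** *Let $P$ be a monotone-constraint program and let $M$ be a finite subset of $\mathit{At}(P)$ (for finitary $P$, any subset). Then $M$ is a stable model of $P$ if and only if $M\models \mathit{LComp}(P)$.*

*Proof.* ($\Rightarrow$) Take any $P^M$-computation with result $M$. For large $\alpha$ we have $X_\alpha=X_{\alpha+1}=M$, and then (1) says that $M\models \mathit{Comp}(P)$. Let $L$ be any set that meets $M$. The first member of the computation that meets $L$ has a successor index $\alpha+1$, and $X_\alpha\subseteq M\setminus L$. So $L$ meets

$$X_{\alpha+1}\subseteq H(X_\alpha)\subseteq H(M\setminus L),$$

and $M\models \mathit{LP}(L)$ by (2).

($\Leftarrow$) We show by induction on $|U|$ that

$$\text{every nonempty }U\subseteq M\text{ meets }H(M\setminus U).\tag{3}$$

If $U$ is a loop, this is (2). Otherwise some atom of $U$ reaches, by paths inside $U$, only a proper subset $V$ of $U$. The set $V$ is nonempty, and no edge leads from $V$ to $U\setminus V$. By the induction hypothesis, $V$ meets the headset of some rule $r\in P^M(M\setminus V)$. No atom of $U\setminus V$ occurs in the body of $r$, since an edge from $V$ would lead to it. Hence $r\in P^M(M\setminus U)$, which proves (3).

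Now let $X_0=\emptyset$ and $X_{n+1}=M\cap H(X_n)$. The sequence is increasing because $H$ is monotone. By (3), applied to $U=M\setminus X_n$, it increases strictly until it reaches $M$, where it stays. If $r\in P^M(X_n)$, then $r\in P^M(M)$, so $M\models \mathit{hd}(r)$ because $M\models \mathit{Comp}(P)$. Since $X_{n+1}$ agrees with $M$ on $\mathit{hset}(r)$, also $X_{n+1}\models \mathit{hd}(r)$. Thus (1) holds, and the sequence, continued with the constant value $M$, is a $P^M$-computation with result $M$. ∎

**Remark.** Lin and Zhao count a singleton $\{x\}$ as a loop only if there is an edge from $x$ to itself. Theorem 1 holds under that convention too. If there is no such edge, then $\mathit{LP}(\{x\})$ is the completion formula for $x$, so the loop completion does not change. $\Box$

**Example.** The finiteness of $M$ cannot be omitted, as an example of Liu and Truszczyński shows. The program with the rules $a_n\leftarrow a_{n+1}$, $n\geq 0$, has only singleton loops. The set of all its atoms satisfies the loop completion, but its only stable model is $\emptyset$. $\triangle$

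A solver also needs to find a violated loop formula when a model is not stable. For any finite $M$, the sequence $X_0=\emptyset$, $X_{n+1}=M\cap H(X_n)$ increases to a set $N$ with $M\cap H(N)=N$. Let $M^-=M\setminus N$. A loop $L\subseteq M^-$ is *terminating in $M^-$* if no edge leads from $L$ to $M^-\setminus L$. The induction step above gives Theorem 7 of Liu and Truszczyński.

**Corollary 2.** *Let $P$ be a monotone-constraint program and let $M\subseteq \mathit{At}(P)$ be a finite model of $\mathit{Comp}(P)$. Then $M$ violates $\mathit{LP}(L)$ for every loop $L$ that is terminating in $M^-$.*

*Proof.* Otherwise $L$ meets $H(M\setminus L)$, by (2). The step from $V$ to $U$ in the proof of (3), with $V=L$ and $U=M^-$, shows that $M^-$ meets $H(N)$. This contradicts $M\cap H(N)=N$. ∎

## 4. Programs with Convex Constraints

For a constraint $A=(Z,C)$, we obtain $A^+$, $A^-$ and $\overline A$ by replacing $C$ with its upward closure, its downward closure and its complement in $\mathcal P(Z)$, respectively. The constraints $A^+$ and $\overline{A^-}$ are monotone. We call $A$ *antimonotone* if $A=A^-$. We call it *convex* if every set lying between two members of $C$ belongs to $C$, that is, if $A$ is equivalent to $A^+\wedge A^-$. A *convex-constraint program* consists of rules built from convex constraints without $\mathbf{not}$.

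Liu and Truszczyński interpret such a program $P$ through a monotone-constraint program $\mathit{mc}(P)$, to which each rule $r\in P$ contributes one or two rules.

1. A rule $r'$ with head $\mathit{hd}(r)^+$. Each constraint $A$ in the body of $r$ is kept if it is monotone, is replaced with $\mathbf{not}(\overline A)$ if it is antimonotone, and is replaced with $A^+,\mathbf{not}(\overline{A^-})$ if it is neither. If it is both, either choice will do.
2. If $\mathit{hd}(r)$ is not monotone, a rule $r''$ with the unsatisfiable head $(\emptyset,\emptyset)$, whose body is that of $r'$ together with $\overline{\mathit{hd}(r)^-}$.

By definition, the stable models, loops and loop formulas of $P$ are those of $\mathit{mc}(P)$. The completion $\mathit{Comp}(P)$ is formed from the rules of $P$ itself, as in Section 3, and $\mathit{LComp}(P)$ adds the loop formulas to it. The next result includes their Theorem 9.

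**Corollary 3.** *Let $P$ be a convex-constraint program and let $M$ be a finite subset of $\mathit{At}(P)$. Then $M$ is a stable model of $P$ if and only if $M\models \mathit{LComp}(P)$.*

*Proof.* By convexity, $\mathit{bd}(r')$ is equivalent to $\mathit{bd}(r)$. The rules contributed by $r$ together say that $\mathit{bd}(r)$ implies $\mathit{hd}(r)^+\wedge \mathit{hd}(r)^-$, which is equivalent to $\mathit{hd}(r)$. Moreover, $\mathit{hset}(r')=\mathit{hset}(r)$, $\mathit{hset}(r'')=\emptyset$ and $\mathit{At}(\mathit{mc}(P))=\mathit{At}(P)$. So $\mathit{Comp}(P)$ and $\mathit{Comp}(\mathit{mc}(P))$ are equivalent, and we apply Theorem 1 to $\mathit{mc}(P)$. ∎

The equivalence of the two completions also transfers Corollary 2 to convex-constraint programs, with $M^-$ computed in $\mathit{mc}(P)$.

## 5. Infinite Models and Fages Lemma

Condition (3) characterizes stability without any finiteness assumption. In the usual terminology, it says that $M$ has no nonempty *unfounded* subset.

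**Proposition 1.** *A set $M$ of atoms is a stable model of a monotone-constraint program $P$ if and only if $M$ is a model of $P$ and (3) holds.*

*Proof.* ($\Rightarrow$) The first paragraph of the proof of Theorem 1 does not assume that $M$ is finite or that $L$ is a loop.

($\Leftarrow$) Define $X_0=\emptyset$ and $X_{\alpha+1}=M\cap H(X_\alpha)$, taking unions at limit ordinals. The property $X\subseteq M\cap H(X)$ holds for $\emptyset$. As $H$ is monotone, it is preserved by successor steps and by unions. So the sequence is increasing. Heads are satisfied just as in the proof of Theorem 1, and the sequence is a $P^M$-computation. Its result $N$ satisfies $M\cap H(N)=N$, so $M\setminus N$ is empty by (3). ∎

A model $M$ of $P$ is *supported* if $M\subseteq \mathit{hset}(P(M))$. The program $P$ is *tight* on $M$ if there is a map $\lambda$ from $M$ to the ordinals such that $\lambda(a)<\lambda(x)$ whenever $a,x\in M$ and some rule in $P(M)$ has $x$ in its headset and $a$ occurring in its positive body. We obtain Theorem 3 of Liu and Truszczyński, which extends the results of Fages (1994) and Erdem and Lifschitz (2003).

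**Theorem 4.** *If a monotone-constraint program $P$ is tight on a supported model $M$, then $M$ is a stable model of $P$.*

*Proof.* Given a nonempty $U\subseteq M$, choose $x\in U$ with the least value of $\lambda$, and a rule $r\in P(M)$ with $x\in \mathit{hset}(r)$. By tightness, no atom of $U$ occurs in the positive body of $r$. So $x\in H(M\setminus U)$, and Proposition 1 applies. ∎

## 6. Strong and Uniform Equivalence

All programs in this section are monotone-constraint programs. For a set $D$ of atoms, let $r_D$ be the rule $(D,\{D\})\leftarrow$. Programs $P$ and $Q$ are *strongly equivalent* if $P\cup R$ and $Q\cup R$ have the same stable models for every program $R$. They are *uniformly equivalent* if this holds for every $R$ of the form $\{r_D\}$.

A pair $(X,Y)$ is an *SE-model* of $P$ if

$$X\subseteq Y,\qquad Y\models P,\qquad Y\cap \mathit{hset}(P^Y(X))\subseteq X,\qquad X\models P^Y.$$

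The last condition follows from the others. Indeed, if $r\in P^Y(X)$, then $Y\models \mathit{hd}(r)$, and $X$ agrees with $Y$ on $\mathit{hset}(r)$.

Let $S_P(Y)$ be the family of all $X$ such that $(X,Y)$ is an SE-model of $P$. It contains $Y$ if $Y\models P$ and is empty otherwise. With $U=Y\setminus X$, Proposition 1 says that $Y$ is a stable model of $P$ exactly when $S_P(Y)=\{Y\}$. The conditions defining SE-models can be checked rule by rule, so

$$Y\text{ is a stable model of }P\cup R\quad\text{if and only if}\quad S_P(Y)\cap S_R(Y)=\{Y\}.\tag{4}$$

We also have $S_{\{r_D\}}(Y)=\{X: D\subseteq X\subseteq Y\}$. In particular, $Y$ is a stable model of $P\cup\{r_Y\}$ if and only if $Y\models P$. Hence programs that are equivalent in either sense have the same models.

The next two results are Theorems 1 and 2 of Liu and Truszczyński.

**Theorem 5.** *Monotone-constraint programs $P$ and $Q$ are strongly equivalent if and only if they have the same SE-models.*

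*Proof.* ($\Leftarrow$) This is immediate from (4).

($\Rightarrow$) The programs have the same models, so it suffices to consider pairs $(X,Y)$ in which $Y$ is a model of both and $X\subsetneq Y$. Let

$$R=\{r_X\}\cup\{(Y,\{Y\})\leftarrow a\ :\ a\in Y\setminus X\}.$$

A subset of $Y$ belongs to $S_R(Y)$ exactly when it contains $X$ and, if it meets $Y\setminus X$, contains $Y$. So $S_R(Y)=\{X,Y\}$. By (4), $X\in S_P(Y)$ if and only if $Y$ is not a stable model of $P\cup R$. The same holds for $Q$, and the assertion follows. ∎

Let $S'_P(Y)=S_P(Y)\setminus\{Y\}$. An SE-model $(X,Y)$ of $P$ is a *UE-model* if $X=Y$ or $X$ is a maximal member of $S'_P(Y)$.

**Theorem 6.** *Finitary monotone-constraint programs $P$ and $Q$ are uniformly equivalent if and only if they have the same UE-models.*

*Proof.* Each condition implies that $P$ and $Q$ have the same models, so we assume that they do. A set $Y$ can be a stable model of $P\cup\{r_D\}$ only if $Y\models P$ and $D\subseteq Y$. By (4), such a set fails to be stable exactly when $D$ is contained in a member of $S'_P(Y)$. Thus uniform equivalence means that, for every model $Y$, the families $S'_P(Y)$ and $S'_Q(Y)$ have the same downward closure.

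Families with the same downward closure have the same maximal members. The converse holds if, in each family, every member is contained in a maximal one. To check this, let $X\in S'_P(Y)$. If $Y\setminus X\subseteq \mathit{At}(P)$, only finitely many sets lie between $X$ and $Y$, and we are done. Otherwise choose $y\in Y\setminus X$ outside $\mathit{At}(P)$. As $y$ belongs to no headset of $P$, the set $Y\setminus\{y\}$ is a maximal member of $S'_P(Y)$ containing $X$. The same argument applies to $Q$. ∎

## 7. Related Work

The theorems and corollaries above are due to Liu and Truszczyński (2006), apart from the repaired definition and the weaker finiteness assumption. Their proof of the loop-completion theorem depends on their Propositions 1–5, three of which are proved by transfinite induction, on their completion theorem, and on the existence of terminating loops.

We keep two ideas from that proof. The first is to look at the step at which a computation enters a loop. They apply it to the canonical computation, and so must show that every stable model is the result of that particular computation. Applying it to an arbitrary computation removes this need. The second is the sequence $X_{n+1}=M\cap H(X_n)$, which is the canonical computation itself (Marek & Truszczyński, 2004; Marek, Niemelä, & Truszczyński, 2008). Of its theory, Theorem 1 needs only the check of (1). Its proof makes no use of greatest derivable models, the fixpoint property, supported models or strongly connected components.

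The other closely related proofs go through unfounded sets. Saccà and Zaniolo (1990) and Leone, Rullo, and Scarcello (1997) characterized stable models of normal and disjunctive programs by the analogue of (3). Lee (2005) connected that characterization with loop formulas and treated singletons as loops. Ferraris, Lee, and Lifschitz (2006) extended the approach to propositional formulas. Our step from $V$ to $U$ is the counterpart, for constraints, of Propositions 1 and 2 of Gebser, Lee, and Lierler (2011). The same observation underlies the use of terminating loops. Lee and Meng (2011) placed the finiteness condition on the model in the first-order setting.

These works concern semantics defined by a minimality condition. To obtain Theorem 1 from them, one also needs a translation of constraint programs and a proof that it preserves the stable models defined by computations. Our proof needs neither. For normal programs it is a compact form of the unfounded-set argument, and we claim no new method in that case.

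You and Liu (2008) and Lee and Meng (2009) developed loop formulas for constraints and aggregates that need not be monotone. Oetsch, Pührer, and Tompits (2012) gave an unfounded-set characterization for programs with abstract constraints in the heads. These results start from other definitions of stability, so they too apply here only through a comparison of semantics.

SE-models and UE-models come from Turner (2003) and Eiter and Fink (2003). The program $R$ in the proof of Theorem 5 adapts the one used by Lifschitz, Pearce, and Valverde (2001). Truszczyński (2006) treated both equivalences for operators on lattices. Gebser, Schaub, Tompits, and Woltran (2008) characterized them by unfounded sets, and Section 6 uses that connection for constraint programs.

## 8. Conclusions

The loop-completion theorem for finite models of monotone-constraint programs follows from the definitions by a first-entry argument, an induction on finite sets, and an iteration. The proof exposes condition (3), which characterizes stable models of any cardinality. From that condition, Fages Lemma, the characterization of strong equivalence and, for finitary programs, that of uniform equivalence each follow in a few lines.
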